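\documentclass[nonacm,manuscript]{acmart}
\usepackage{mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}

\title{The Trade-off between Passes and Buffer Size in Fair Subset Selection from Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider choosing $k$ items from a stream of $n$ items to maximize a monotone submodular function, subject to a quota for each group of items. A streaming algorithm can spend two resources on this task: passes and buffer space. With memory near-linear in $k$, it is known that $\Theta(1/\varepsilon)$ passes are necessary and sufficient for a $(1-\frac1e-\varepsilon)$-approximation. We determine what a larger buffer is worth. In the value-oracle model, the best approximation ratio achievable with $p$ passes and $n^{1/q}$ stored items is
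\[
1-\frac1e-\Theta\Big(\frac{\min\{p,q\}}{p^2}\Big).
\]
Here $p\ge1$ and $q\ge2$ are fixed integers, $n\to\infty$, $k\le n^{1/(3q)}$, and the hidden constants are absolute. Equivalently, $\Theta(\min\{1/\varepsilon,\sqrt{q/\varepsilon}\})$ passes are necessary and sufficient. Our algorithm is randomized, runs in polynomial time, and works for every matroid. Our lower bound holds for any fixed number of groups, including one. It applies to algorithms that store items explicitly and make unlimited queries, and also to algorithms that use arbitrary encodings and make polynomially many queries.
\end{abstract}

\keywords{algorithmic fairness, data summarization, lower bound, streaming algorithm, submodular maximization}

\maketitle

\section{Introduction}\label{sec:intro}

Summarizing a dataset, recommending products, and choosing seeds in a social network all require a few items that together represent many. The utility of such a selection usually has diminishing returns, so it is modeled by a monotone submodular function $f$. When the items belong to groups $V_1,\ldots,V_l$, a fair selection must also contain a prescribed number $k_i$ of items from each $V_i$, where $\sum_i k_i=k$. This is the \emph{fair submodular maximization} (FSM) problem.

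The fair sets are the bases of a partition matroid. Offline, \textsc{Greedy} therefore achieves the ratio $\frac12$~\cite{FNW78} and continuous greedy achieves $1-\frac1e$~\cite{CCPV11}, which is optimal with polynomially many queries~\cite{NW78}. On a stream that does not fit in memory, some of this quality is lost. We call the amount by which a ratio falls short of $1-\frac1e$ its \emph{loss}.

Wang, Fabbri, and Mathioudakis~\cite{WFM21} proposed two ways to recover the guarantee of \textsc{Greedy} on a stream. Their MP-FSM stores $O(k)$ items and makes many passes. Their SP-FSM makes one pass, but it sets promising items aside in a buffer that may grow to size $n$. They bound this buffer heuristically. The two algorithms pay for quality in different currencies, which raises a question: \emph{how many passes does a buffer of a given size save?}

The answer is known when there is essentially no buffer. Hajiaghayi, Mittal, and Monemizadeh~\cite{HMM26} recently showed that $p$ passes then give loss $\Theta(1/p)$. Their lower bound concerns memory subquadratic in $k$. Distributed algorithms with far more memory~\cite{BENW16,AK18,LV19} also use on the order of $1/\varepsilon$ rounds for loss $\varepsilon$, which might suggest that a sublinear buffer saves nothing. We show that it can save a quadratic factor, and we find the exchange rate up to constants. Our contributions are as follows.

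\begin{itemize}
\item We give a randomized polynomial-time algorithm, PB-FSM, for any matroid of rank $k$ and any integers $p,q\ge1$. It makes at most $p$ passes, stores $O(pk\,n^{1/q}\log(np))$ items, and has expected loss $O(\min\{p,q\}/p^2)$. (Section~\ref{sec:alg})
\item We prove that, for fixed $p\ge 1$ and $q\ge2$, every $p$-pass algorithm storing $n^{1/q}$ items has loss at least $\min\{p,q\}/(3000p^2)$, however many queries it makes on the stored items. With polynomially many queries, the same bound holds for $n^{1/q}$ bits of arbitrary memory. (Section~\ref{sec:lb})
\item We prove that, with polynomially many queries, the loss remains $\Omega(1/p^2)$ even if the algorithm stores a small constant fraction of the stream, where the fraction depends on $p$ and $l$. (Section~\ref{sec:lb})
\end{itemize}

For $k\le n^{1/(3q)}$ and large $n$, a buffer of $n^{1/q}$ items thus makes
\[
\Theta\Big(\min\Big\{\frac1\varepsilon,\ \sqrt{\frac q\varepsilon}\Big\}\Big)
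\]
passes necessary and sufficient for loss $\varepsilon$. Below $n^{\varepsilon}$ items, a buffer saves at most a constant factor. Above that size, the number of passes falls with the square root of the exponent. The lower bound already holds for one group, so at each of these buffer sizes the quotas cost only a constant factor in passes.

\section{Related Work}\label{sec:related}

For a cardinality constraint, the optimal single-pass ratio is $\frac12$~\cite{BMKK14,FNSZ23}, and $O(1/\varepsilon)$ passes give loss $\varepsilon$~\cite{NTMZMS18}. Fairness constraints on streams were studied in~\cite{WFM21,EMNTT20}. For matroids, Chakrabarti and Kale~\cite{CK15} obtained $\frac14$ in one pass by a swapping rule. Huang, Thiery, and Ward~\cite{HTW20} iterated such a rule to obtain $\frac12-\varepsilon$ in $O(1/\varepsilon)$ passes. Feldman et al.~\cite{FLNSZ22} obtained $0.3178$ in one pass and loss $\varepsilon$ in $O(1/\varepsilon^3)$ passes. In random order, $O(\log(1/\varepsilon))$ passes suffice~\cite{BFLS26}. We consider adversarial order only.

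The closest work is~\cite{HMM26}. It achieves loss $O(1/p)$ with $3k+1$ items. It also proves loss $\Omega(1/p)$ for $k^2/2^{64p}$ bits and polynomially many queries. The rate $1/p$ at the small-buffer end of our trade-off is therefore theirs. Our algorithm uses their potential, a truncated relative of that of Filmus and Ward~\cite{FW14}, and their division into an ascent and an endgame. Swapping at random times while a sampling probability grows is due to Ganz Rozenman et al.~\cite{GKSS26}. We fill the buffer by Clarkson's reweighting~\cite{Cla95}, with the factor $n^{1/q}$ used by Assadi, Karpov, and Zhang~\cite{AKZ19}. Our addition is a pass whose error is charged \emph{only to the optimal items that the buffer failed to account for}. We combine it with a random schedule under which the other first-order errors cancel.

Large memories have mostly been studied in MapReduce. Kumar et al.~\cite{KMVV15} trade rounds for memory by sampling and pruning, and~\cite{BENW16,AK18,LV19} obtain loss $\varepsilon$ with a number of rounds linear in $1/\varepsilon$.

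Our lower bound uses the element-store model of~\cite{HKMY20} and a smoothing step in the style of Vondr\'ak~\cite{Von13}. Chains of hidden layers with quadratic penalties appear in the adaptivity bound of Li, Liu, and Vondr\'ak~\cite{LLV20}. A tree in which each left step costs a pass appears in~\cite{HMM26}. Decoys that overlap later optimal items go back to~\cite{KVV90,FNSZ23}. Our construction links many shallow trees so that each unlocks the next. The number of passes needed can then far exceed the depth of nesting, which the buffer size limits to about $q$.

\section{Problem Definition}\label{sec:def}

Let $|V|=n$, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\varnothing)=0$. The FSM problem is to maximize $f(S)$ subject to $|S\cap V_i|=k_i$ for all $i\in[l]$. Our algorithm solves the more general problem of maximizing $f$ over the bases of a loopless matroid of rank $k$. We fix an optimal base $O$ and assume $\OPT=f(O)>0$.

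An algorithm reads $V$ in $p$ passes, in an adversarial order fixed in advance. It \emph{stores $s$ items} if it never holds more than $s$ items, counting its solution, its buffer, and the arriving item. It may query the value and independence oracles only on sets of items that it holds, and it must output such a set. Its \emph{loss} is $1-\frac1e-\E[f(S)]/\OPT$.

The multilinear extension of $f$ is $F(x)=\E[f(R_x)]$, where $R_x$ contains each $v$ independently with probability $x_v$. The derivative $\partial_vF(x)=\E[f(R_x+v)-f(R_x-v)]$ is nonnegative, nonincreasing in $x$, and independent of $x_v$. We use three standard facts about matroids.

\begin{enumerate}
\item[(M1)] A base has maximum weight if and only if no single exchange increases its weight. When a new item appears, adding it to such a base and deleting a lightest item of the resulting circuit gives a maximum-weight base again.
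\item[(M2)] For bases $S,O$ and $X\subseteq O\setminus S$, there is $Y\subseteq S\setminus O$ such that $(S\setminus Y)\cup X$ and $(O\setminus X)\cup Y$ are both bases~\cite{Gre73}.
\item[(M3)] Given bases $S,T$ and $\eta\in[0,1]$, swap rounding returns in polynomial time a random base $S'\subseteq S\cup T$. For every submodular function, the expected value of $S'$ is at least the multilinear extension at $(1-\eta)\one_S+\eta\one_T$~\cite{CVZ10}.
\end{enumerate}

\section{Our Algorithm}\label{sec:alg}

PB-FSM maintains a base $S$ and a buffer $B$ of sampled items. Between passes it runs local search on $B$. During a pass it marks the items that would still improve $S$, tries to swap them in, and makes them more likely to enter the next buffer. Since no buffered item improves $S$, the marked items have little sampling weight, and so no item is marked $q$ times. An optimal item contributes an error of $O(1/p^2)$ times its value whenever it is marked, and a negligible error otherwise. This gives loss $O(q/p^2)$.

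\subsection{Multi-Pass Streaming with a Buffer}

Let $P=\lfloor p/16\rfloor$. We assume $P\ge8$, since for bounded $p$ any base meets the claimed bound. Put
\[
\delta=\max_v f(\{v\}),\qquad \tau=\frac{\delta}{kP^3},\qquad b=3n^{1/q},\qquad M=\lceil 16Pb\ln(n^kP^6)\rceil .
\]
Note that $\delta\le\OPT\le k\delta$. For $t\in(0,1]$, the potential and its derivatives are
\[
\Phi_t(x)=\frac1t\int_0^te^zF(zx)\,dz,\qquad
\partial_v\Phi_t(x)=\frac1t\int_0^tze^z\,\partial_vF(zx)\,dz .
\]
We write $\Phi_t(S)$ for $\Phi_t(\one_S)$. This set function is monotone and submodular, and $\Phi_t(x)$ is its multilinear extension.

An estimate of $\partial_v\Phi_t(x)$ is \emph{accurate} if it lies in $[\partial_v\Phi_t(x),\partial_v\Phi_t(x)+\tau]$. To obtain one, draw $z$ uniformly from $[0,t]$, draw $R=R_{zx}$, and evaluate $ze^z(f(R+v)-f(R-v))\in[0,e\delta]$. Average $O(k^2P^6\log(nP))$ such samples and add $\tau/2$. By Hoeffding's inequality, the result is accurate with probability $1-(nP)^{-C}$ for any desired constant $C$.

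The \emph{excess} of $v\notin S$ is
\[
\operatorname{ex}_t(v,S)=\partial_v\Phi_t(\one_S)-\min\{\partial_u\Phi_t(\one_S):u\in S,\ S-u+v\text{ is a base}\}.
\]
Accurate estimates determine it to within $\tau$.

The procedure $\textsc{Polish}(t)$ uses no pass. While some $v\in B\setminus S$ has estimated excess above $2\tau$, it exchanges $v$ for the item $u$ attaining the estimated minimum. With accurate estimates, each exchange raises $\Phi_t(S)$ by at least $\partial_v\Phi_t(\one_S)-\partial_u\Phi_t(\one_S)>\tau$. There are then at most $ek^2P^3$ exchanges, and we impose this number as a cap. On termination,
\begin{equation}\label{eq:polish}
\operatorname{ex}_t(v,S)\le3\tau\quad\text{for all }v\in B\setminus S .
\end{equation}

The procedure \textsc{Sweep} (Algorithm~\ref{alg:sweep}) uses one pass. For a set $T$, let $x_T=(1-\eta)\one_S+\eta\one_T$. Let $\nu(v)$ count the sweeps so far, including the current one, that have marked $v$. This count is recomputed when $v$ arrives. For this purpose, each sweep estimates all excesses from a single list of pairs $(z,R)$ with $R\subseteq S$, and we keep that list and that base. The buffer consists of $M$ independent one-item reservoirs. An arriving item overwrites each reservoir with probability equal to its weight divided by the total weight seen so far in the pass.

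\begin{algorithm}[t]
\caption{$\textsc{Sweep}(t,\eta)$}\label{alg:sweep}
List $S$ as $u_1,\ldots,u_k$, and let $w(u_i)$ estimate $\partial_{u_i}\Phi_t(x_{\{u_1,\ldots,u_{i-1}\}})$\;
$T\gets S$, and empty the buffer\;
\ForEach{item $v$ of the stream}{
  \If{$v\notin S$ and the estimate of $\operatorname{ex}_t(v,S)$ exceeds $4\tau$}{
    Mark $v$, and let $w(v)$ estimate $\partial_v\Phi_t(x_T)$\;
    Let $u\in T$ minimize $w(u)$ subject to $T-u+v$ being a base\;
    \lIf{$w(v)>(1+\eta)w(u)$}{$T\gets T-u+v$}
  }
  Offer $v$ to the buffer with weight $b^{\nu(v)}$\;
}
Replace $S$ by the swap rounding of $x_T$\;
\end{algorithm}

\begin{algorithm}[t]
\caption{PB-FSM}\label{alg:main}
In two passes, find $n$, $\delta$, a base $S$, and a buffer of $M$ uniform samples\;
\tcc{Ascent}
$j\gets P$\;
\While{$j<P^3$}{
  $t\gets j/P^3$, \ $\eta\gets\sqrt{P/j}$, \ $\lambda_j\gets 2/((j+1)\eta)$\;
  $\textsc{Polish}(t)$\;
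  With probability $\lambda_j/(1+\lambda_j)$ run $\textsc{Sweep}(t,\eta)$, and otherwise set $j\gets j+1$\;
}
\tcc{Endgame}
\For{$i\gets P,P-1,\ldots,4$}{
  $\textsc{Polish}(1)$, \ $S_i\gets S$, \ $\textsc{Sweep}(1,4/i)$\;
}
\Return{the $S_i$ of largest value}\;
\end{algorithm}

Algorithm~\ref{alg:main} gives the schedule. If the ascent calls for more than $15P$ sweeps, we stop and return $S$.

\subsection{Approximation Ratio and Complexity}

We first analyze an \emph{ideal execution}, which has no limit on sweeps and replaces every inaccurate estimate by the exact value. Theorem~\ref{thm:ratio} returns to the real execution.

Order $O$ arbitrarily, and let $\omega(o)$ be the marginal gain of $o$ over its predecessors. Then $\omega(O)=\OPT$. For a base $S$, put $\varphi(z)=F(z\one_S)$ and
\[
D_S(z)=e^z(\OPT-\varphi(z))-\OPT,\qquad
\Psi_t(S)=\frac1t\int_0^tD_S(z)\,dz,\qquad
g_t(S)=D_S(t)-\Psi_t(S).
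\]
Our goal is to make $D_S(1)=e\big((1-\frac1e)\OPT-f(S)\big)$ small. The sum $\Psi_t(S)+\Phi_t(S)$ does not depend on $S$, so \textsc{Polish} never increases $\Psi_t$. Integration by parts gives
\begin{equation}\label{eq:gap}
g_t(S)=\frac1t\int_0^tzD_S'(z)\,dz
=\frac1t\int_0^tze^z(\OPT-\varphi(z))\,dz-\sum_{u\in S}\partial_u\Phi_t(\one_S).
\end{equation}

In the next lemma, it is essential that the error term contains $\omega(X)$ in place of $\OPT$.

\begin{lemma}\label{lm:sweep}
Suppose $\textsc{Sweep}(t,\eta)$, with $0<\eta\le1$, turns $S$ into $S'$ and marks the subset $X$ of $O$. Then, in expectation over the rounding,
\[
\E[\Psi_t(S')]\le\Psi_t(S)-\frac\eta2\big(g_t(S)-4\eta t\,\omega(X)-7k\tau\big).
\]
\end{lemma}

\begin{proof}
Let $T$ be the base at the end of the pass, and let $A\supseteq S$ consist of all items that ever belonged to $T$. Put $I=w(T)-w(S)\ge0$ and $\pi(v)=\partial_v\Phi_t(\one_S)$.

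\emph{The gain.} Add the items of $T$ to $x_\varnothing$ in the order in which they were weighed. Each was weighed against a superset of its predecessors in $T$, so $\Phi_t(x_T)-\Phi_t(x_\varnothing)\ge\eta(w(T)-k\tau)$. Also $\Phi_t(S)-\Phi_t(x_\varnothing)\le\eta\,w(S)$. By (M3),
\begin{equation}\label{eq:gain}
\E[\Phi_t(S')]-\Phi_t(S)\ge\eta(I-k\tau).
\end{equation}
Accepting $v$ raises $w(T)$ by at least $\frac{\eta}{1+\eta}w(v)$. Each $v\in A\setminus S$ was weighed against a subset of its predecessors in $A$. Hence
\begin{equation}\label{eq:waste}
\Phi_t(x_A)-\Phi_t(S)\le\eta\,w(A\setminus S)\le(1+\eta)I.
\end{equation}

\emph{The optimum.} By submodularity, every set $R$ satisfies
\[
\OPT-f(R)\le\sum_{o\in O}\min\{f(R+o)-f(R),\ \omega(o)\}.
\]
Take the expectation at $R=R_{zx_A}$, multiply by $ze^z/t$, and integrate over $[0,t]$. Since $\int_0^tze^z\,dz\le t^2$, the right side becomes at most $\sum_o\min\{\partial_o\Phi_t(x_A),t\,\omega(o)\}$. By~\eqref{eq:gap}, \eqref{eq:waste}, and $z\le1$, the left side becomes at least $g_t(S)+\pi(S)-(1+\eta)I$.

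We have $\partial_o\Phi_t(x_A)\le\pi(o)$ for every $o$, and $\partial_o\Phi_t(x_A)\le w(o)$ for $o\in X$. For the items of $X$ we also use $\min\{y,y'\}\le(1-\eta)^4y+4\eta y'$, valid for $y,y'\ge0$. This gives
\begin{equation}\label{eq:cert}
g_t(S)+\pi(S)-(1+\eta)I\le\pi(O\setminus X)+(1-\eta)^4w(X)+4\eta t\,\omega(X).
\end{equation}

\emph{The exchange.} Choose $Y\subseteq S\setminus O$ for $X$ by (M2). Unmarked items outside $S$ have excess at most $5\tau$. Give them the weights $\pi-5\tau$, and give the items of $S$ the weights $\pi$. By (M1), $S$ is a maximum-weight base among these items. Comparing it with $(O\setminus X)\cup Y$ gives
\begin{equation}\label{eq:unmarked}
\pi(O\setminus X)\le\pi(S)-\pi(Y)+5\tau(k-|Y|).
\end{equation}
Next, give the items of $A$ the weights $w$, and give rejected marked items the weights $w/(1+\eta)$. By (M1) and induction over the pass, $T$ is a maximum-weight base among these items. Comparing it with $(S\setminus Y)\cup X$ gives
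\begin{equation}\label{eq:marked}
w(X)\le(1+\eta)(w(Y)+I).
\end{equation}
Finally, let $u\in S$ and $\eta<1$. The substitution $y=(1-\eta)z$ shows that
\[
w(u)-\tau\le\partial_u\Phi_t((1-\eta)\one_S)\le e^\eta(1-\eta)^{-2}\pi(u)\le(1-\eta)^{-3}\pi(u).
\]
Thus $(1-\eta)^3w(Y)\le\pi(Y)+\tau|Y|$, and this is trivial for $\eta=1$. With~\eqref{eq:marked} we get
\[
(1-\eta)^4w(X)\le\pi(Y)+\tau|Y|+(1-\eta)I.
\]
Substituting this and~\eqref{eq:unmarked} into~\eqref{eq:cert} yields $g_t(S)\le2I+4\eta t\,\omega(X)+5k\tau$. The lemma follows from~\eqref{eq:gain}.
\end{proof}

The numbers of sweeps at the different values of $j$ are independent geometric variables with means $\lambda_j\le2/\sqrt{jP}\le\frac14$. These means sum to at most $4P$. Such a variable $N_j$ has $\E[2^{N_j}]=1/(1-\lambda_j)\le e^{2\lambda_j}$, so
\begin{equation}\label{eq:tail}
\Pr[\text{the ascent makes more than }15P\text{ sweeps}]\le e^{8P}2^{-15P}\le e^{-2P}.
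\end{equation}
Let $Z$ be the sum of $\omega(X)$ over all sweeps of both phases.

\begin{lemma}\label{lm:marks}
$\E[Z]=O(\min\{P,q\})\cdot\OPT$.
\end{lemma}

\begin{proof}
The total number $N$ of sweeps satisfies $\E[N]\le5P$ and $\E[N^2]=O(P^2)$. Since $Z\le N\cdot\OPT$, the bound with $P$ follows.

Call a set \emph{heavy} if it has more than a $1/(16Pb)$ fraction of the sampling weight with which the current buffer was drawn. The buffer misses a given heavy set with probability at most $e^{-M/(16Pb)}\le n^{-k}P^{-6}$. There are at most $n^kP^3$ sets of the form $\{v\notin S:\operatorname{ex}_t(v,S)>3\tau\}$. By~\eqref{eq:tail} and a union bound, the following event has probability $1-O(P^{-2})$: $N\le16P$, and every buffer meets each of these sets that is heavy.

Suppose the event occurs. The items marked in a sweep have excess above $3\tau$. By~\eqref{eq:polish}, the preceding buffer contains no such item, so the marked set is not heavy. A sweep therefore multiplies the total weight by at most $1+1/(16P)$. The total weight never exceeds $en<b^q$, so no item is marked $q$ times and $Z\le q\cdot\OPT$. By the Cauchy--Schwarz inequality, the complementary event contributes at most $\sqrt{\E[N^2]\cdot O(P^{-2})}\cdot\OPT=O(\OPT)$.
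\end{proof}

\begin{lemma}\label{lm:ascent}
At the end of the ascent, $\E[\Psi_1(S)]\le(17\,\OPT+2\E[Z])/P^2$.
\end{lemma}

\begin{proof}
Initially $t=P^{-2}$ and $\Psi_t(S)\le(e^t-1)\OPT\le2\,\OPT/P^2$. Consider an iteration just after \textsc{Polish}, and put $g=g_t(S)$.

With probability $1/(1+\lambda_j)$, the value of $t$ grows by $h=P^{-3}$. Since $D_S'\le e\cdot\OPT$,
\[
\Psi_{t+h}(S)-\Psi_t(S)=\frac1{t+h}\int_t^{t+h}\big(D_S(z)-\Psi_t(S)\big)\,dz
\le\frac{g}{j+1}+\frac{e\cdot\OPT}{2P^3(j+1)} .
\]
With probability $\lambda_j/(1+\lambda_j)$, there is a sweep. We have $\eta^2t=P^{-2}$ and $k\tau\le\OPT/P^3$. By Lemma~\ref{lm:sweep}, the expected change in $\Psi_t$ is then at most
\[
-\frac{\eta g}{2}+\frac{2\,\E[\omega(X)]}{P^2}+\frac{7\,\OPT}{2P^3}.
\]
Because $\lambda_j\eta/2=1/(j+1)$, the two terms containing $g$ cancel in expectation, whatever the sign of $g$.

All terms are bounded and the number of iterations has finite mean, so we may sum over the iterations. Each $j$ is advanced once, which contributes at most $e\ln P\cdot\OPT/P^3\le\OPT/P^2$ in total. The sweeps number at most $4P$ in expectation, and they contribute at most $(2\E[Z]+14\,\OPT)/P^2$.
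\end{proof}

\begin{theorem}\label{thm:ratio}
There is an absolute constant $C$ such that, for every matroid, every monotone submodular $f$, and all integers $p,q\ge1$, PB-FSM returns a base $S$ with
\[
\E[f(S)]\ge\Big(1-\frac1e-C\,\frac{\min\{p,q\}}{p^2}\Big)\OPT .
\]
\end{theorem}

\begin{proof}
In the ideal execution, put $\psi_i=\E[\Psi_1(S_i)]$ and $d_i=\E[D_{S_i}(1)]$, where $S_3$ is the base after the last sweep. Let $z_i=\E[\omega(X)]$ for the sweep applied to $S_i$. Lemma~\ref{lm:sweep} gives
\[
\psi_{i-1}\le\psi_i-\frac2i(d_i-\psi_i-7k\tau)+\frac{32z_i}{i^2}.
\]
Multiplying by $i(i+1)$ and using $i\ge4$,
\[
2(i+1)(d_i-7k\tau)\le(i+1)(i+2)\psi_i-i(i+1)\psi_{i-1}+40z_i .
\]
Sum over $4\le i\le P$. The coefficients on the left add up to $(P+1)(P+2)-20\ge P^2$. Since $\psi_3\ge-\OPT$, the right sides add up to at most
\[
(P+1)(P+2)\psi_P+20\,\OPT+40\,\E[Z].
\]
By Lemmas~\ref{lm:marks} and~\ref{lm:ascent}, this is at most $O(\min\{P,q\})\cdot\OPT$. Hence some $i$ has $d_i\le O(\min\{P,q\}/P^2)\cdot\OPT$, which proves the claim for the ideal execution.

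The real execution makes polynomially many estimates. By~\eqref{eq:tail} and a union bound, it agrees with the ideal one with probability $1-O(P^{-2})$. This costs another $O(P^{-2})\cdot\OPT$.
\end{proof}

\begin{theorem}\label{thm:complexity}
PB-FSM makes at most $p$ passes and runs in time polynomial in $n$ and $p$. It stores $O(pk\,n^{1/q}\log(np))$ items and $\operatorname{poly}(k,p,\log n)$ further numbers.
\end{theorem}

\begin{proof}
There are at most $2+15P+(P-3)\le p$ passes. The stored items are the $M$ buffered items, the current bases, and one base per sweep. The further numbers are mainly one list of pairs $(z,R)$ per sweep. There are $O(P^3)$ calls to \textsc{Polish} and \textsc{Sweep}, each taking polynomial time.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lb}

Besides the model of Section~\ref{sec:def}, we treat a \emph{bit model} that permits arbitrary encodings. Each item arrives with its group and a name of $\lceil\log^2n\rceil$ bits. The algorithm keeps $s$ bits between arrivals. It may query any set of strings, and the oracle ignores strings that name no item. In either model, an algorithm is \emph{query-efficient} if the total length of its queries is polynomial in $n$.

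\begin{theorem}\label{thm:lb}
Fix integers $p,q,l\ge1$. There is $\gamma=\gamma(p,l)>0$ for which the following holds. Consider a randomized $p$-pass algorithm satisfying one of these conditions:
\begin{enumerate}
\item[(a)] $q\ge2$, and it stores at most $n^{1/q}$ items, with unlimited queries and auxiliary memory;
\item[(b)] $q\ge2$, it is query-efficient, and it keeps at most $n^{1/q}$ bits;
\item[(c)] $q=1$, it is query-efficient, and it stores at most $\gamma n$ items or keeps at most $\gamma n$ bits.
\end{enumerate}
Then for infinitely many $n$ there is an FSM instance on which its loss is at least $\min\{p,q\}/(3000p^2)$. The instance has $k=O(\log^2n)$, has $l$ groups with equal sizes and quotas, and is read in the same order in every pass.
\end{theorem}

We hide each optimal item in a nest of about $q$ random classes, each too rare within its parent to be caught by chance. The stream has about $p/q$ blocks. The classes of a block become recognizable one depth per pass, and the deepest decoys of one block unlock the next block. Any solution must then pass from ``unlocked'' in the first block to ``locked'' in the last, through about $p$ steps with quadratic penalties. The penalties total $\Omega(1/p)$, measured against about $p/q$ blocks. Notation from Section~\ref{sec:alg} is not used below.

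\subsection{The Instance}

Put $D=\max\{1,\min\{q-1,p\}\}$ and $m=\lfloor p/D\rfloor+1$. Then
\begin{equation}\label{eq:params}
D\ge\tfrac12\min\{p,q\},\qquad 2\le m\le 2p/D,\qquad mD\ge p+1 .
\end{equation}
Let $\xi=10^{-5}/p^2$ and $N=2^{D-1}$. Let $L\ge N/\xi$ be a multiple of $l$, and put $H=mL$. The integers $K,R,R_0$ are chosen at the end.

\paragraph{Segments and classes.}
There are $m$ blocks, each with $L$ segments of $KR_0R^D$ items. The blocks arrive in the order $m,m-1,\ldots,1$. Within a block, the segments arrive in the order $1,\ldots,L$. Let $\operatorname{pos}(j,i)\in[H]$ be the position of segment $i$ of block $j$. We distribute the segments evenly among the groups, and set $k=HK$ and $k_1=\cdots=k_l=k/l$.

Segment $(j,i)$ contains nested \emph{classes} $C_{j,i,0}\supseteq\cdots\supseteq C_{j,i,D+1}$, where the last index is the \emph{depth}. In block $1$ we omit depth $0$. The first class of each segment is the whole segment and is called a \emph{top class}. Every other class is a uniformly random subset of its predecessor, which we call its parent. Its size is $KR_0R^{D-d}$ at depth $d\le D$, and $K$ at depth $D+1$. The classes of depth $D+1$ are \emph{optimal}. Their union is a fair set.

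The \emph{round} of $c=(j,i,d)$ is
\[
\rho(c)=\begin{cases}1,&d=0,\\(j-1)D+d,&1\le d\le D,\\ mD+1,&d=D+1,\end{cases}
\]
and its \emph{level} is $\lev(c)=(\rho(c)-1)H+\operatorname{pos}(j,i)$. Levels are distinct, and the top classes are exactly those of level at most $H$. We will show that an algorithm cannot collect many items of $c$ before it reads their segment in pass $\rho(c)$.

\paragraph{Profiles.}
Let $\Omega$ be a probability space with $2m$ equally likely components, called trees $1,\ldots,m$ and links $1,\ldots,m$. A link has two equally likely points, $-$ and $+$. A point of a tree is a sequence $(J_0,\ldots,J_{D-1})$. Here $J_0$ is a uniformly random interval of $N$ consecutive integers in $[L]$, and each $J_d$ is a uniformly random half, left or right, of $J_{d-1}$. Thus $|J_{D-1}|=1$.

Each class has a \emph{profile} $a_{j,i,d}:\Omega\to\mathbb R_{\ge0}$, with $a_{j,i,D+1}=a_{j,i,D}$. It vanishes outside tree $j$ and links $j-1$ and $j$, where link $0$ means link $m$. On tree $j$,
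\[
a_{j,i,0}=\frac{\one[i\in J_0]}{|J_0|},\qquad a_{j,i,D}=\one[i\in J_{D-1}],
\]
and, for $1\le d<D$,
\[
a_{j,i,d}=\begin{cases}1/|J_{d-1}|,&\text{if $i$ lies in the left half of }J_{d-1},\\ \one[i\in J_d]/|J_d|,&\text{otherwise.}\end{cases}
\]
On its two links the profile equals $1/(2L)$, with two exceptions:
\begin{itemize}
\item if $j>1$ and $d\ge1$, then on link $j-1$ it equals $1/L$ at $+$ and $0$ at $-$;
\item if $j<m$ and $d\ge D$, then on link $j$ it equals $1/L$ at $-$ and $0$ at $+$.
\end{itemize}
The optimal profiles sum to $1$ at every point of $\Omega$.

\paragraph{The smooth objective.}
For a set $X$, put $r_c(X)=|X\cap C_c|/K$. These vectors lie in the convex set $\mathcal D$ of nonnegative vectors that are nonincreasing along each nest and have optimal coordinates at most $1$. Let $|r|$ be the sum of the top coordinates, so that $|r(X)|=|X|/K$. Let $r^{\le h}$ be $r$ with all coordinates of level above $h$ set to zero.

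Put $x_{j,i,d}=r_{j,i,d}-r_{j,i,d+1}$, with $r_{j,i,D+2}=0$. Adding an item raises exactly one $x_c$, by $1/K$. Define
\[
Y=\sum_{c\text{ not optimal}}x_ca_c,\qquad U=\sum_{c\text{ optimal}}x_ca_c,\qquad G(r)=1-\E_\Omega\big[e^{-Y}(1-U)\big].
\]
On $\mathcal D$ we have $0\le U\le1$, so $0\le G\le1$. In the variables $x_c$, all first derivatives of $G$ are nonnegative and all second derivatives are nonpositive. The union of the optimal classes has $G=1$.

\subsection{Properties of the Objective}

The first lemma says that, to first order, a class looks like its parent until the right earlier classes are present.

\begin{lemma}\label{lm:hide}
Let $c$ be a class other than a top class. If $r\in\mathcal D$ vanishes on all levels above $\lev(c)-H$, then $\partial G/\partial r_c=0$ at $r$.
\end{lemma}

\begin{proof}
A class that may be nonzero in $r$ either has round below $\rho(c)-1$, or has round $\rho(c)-1$ and position at most that of $c$. Call such classes \emph{present}. No optimal class is present, so $U=0$ and
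\[
\partial G/\partial r_c=\E_\Omega\big[e^{-Y}(a_c-a_{c'})\big],
\]
where $c'$ is the parent of $c$. This vanishes if $c$ is optimal. Otherwise write $c=(j,i,d+1)$ with $0\le d<D$. We show that each component of $\Omega$ contributes zero.

On tree $j$, the definitions give
\[
\E[a_c\mid J_0,\ldots,J_d]=\one[i\in J_d]/|J_d|.
\]
The present classes of block $j$ have depth at most $d$, so $J_0,\ldots,J_d$ determine $Y$. We may therefore replace $a_c$ by this conditional expectation. It equals $a_{c'}$ unless $d\ge1$ and $i$ lies in the left half of $J_{d-1}$.

In that remaining case, condition on $J_0,\ldots,J_{d-1}$. A present class $(j,i',d)$ has $i'\le i$, so $i'$ lies in the same left half or outside $J_{d-1}$. Its profile does not depend on $J_d$, and hence neither does $Y$. The mean of $\one[i\in J_d]/|J_d|$ is $1/|J_{d-1}|=a_{c'}$, so the contribution is zero.

On each link, $a_c$ and $a_{c'}$ have the same mean. It suffices to show that $Y$ is constant on any link where they differ.

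They differ on link $j-1$ only if $d=0$. The profiles that are nonconstant there belong to classes $(j,\cdot,\ge1)$ and $(j-1,\cdot,\ge D)$. The former have round at least $\rho(c)$. The latter have round at least $\rho(c)-1$ and a later position than $c$. So none is present.

They differ on link $j$ only if $d+1=D$ and $j<m$. The profiles that are nonconstant there belong to classes $(j,\cdot,\ge D)$ and $(j+1,\cdot,\ge1)$. All of these have round at least $\rho(c)$, so none is present.
\end{proof}

\begin{lemma}\label{lm:value}
Suppose $r\in\mathcal D$ has $|r|\le H$ and vanishes on all classes of round above $p$. Then
\[
G(r)\le1-\frac1e-\frac{\min\{p,q\}}{2100p^2}+\xi .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:params}, $U=0$ and block $m$ has no mass at depth $D$. Put
\[
\bar x_{j,d}=\frac1L\sum_ix_{j,i,d},\qquad y_j=\sum_d\bar x_{j,d},\qquad \alpha_j=\sum_{d\ge1}\bar x_{j,d}.
\]
Then $\sum_jy_j\le m$, $\alpha_1=y_1$, and $\bar x_{m,D}=0$.

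In each tree, let $J_0$ range over all $L$ cyclic intervals of length $N$, each ordered from its starting point. Fewer than $N$ of them wrap around, so this lowers $G$ by at most $N/L\le\xi$. The new function is concave in $x$ and invariant under rotating the segments of a block. It therefore does not decrease when every $x_{j,i,d}$ is replaced by $\bar x_{j,d}$.

After this replacement, $Y=y_j+\sum_{d=1}^{D-1}\pm\bar x_{j,d}/2$ on tree $j$, with independent uniform signs. Indeed, $\sum_ia_{j,i,d}$ is $\frac12$ or $\frac32$ according as $J_d$ is the left or the right half. On link $j<m$,
\[
Y=\tfrac12(y_j+y_{j+1})\pm\tfrac12(\bar x_{j,D}-\alpha_{j+1}),
\]
and on link $m$, $Y=\frac12(y_m+y_1)$. The means of $e^{-Y}$ on these three kinds of components are
\[
e^{-y_j}\prod_{d=1}^{D-1}\cosh\frac{\bar x_{j,d}}2,\qquad
e^{-(y_j+y_{j+1})/2}\cosh\frac{\bar x_{j,D}-\alpha_{j+1}}2,\qquad
e^{-(y_m+y_1)/2}\cosh0 .
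\]
There are $mD$ hyperbolic cosines in all. Their arguments sum to $(\alpha_1-\bar x_{m,D})/2=y_1/2$. Let $\Lambda\ge0$ be the sum of their logarithms.

Write the $2m$ means as $e^{-u}$. The exponents $u$ sum to at most $2m-\Lambda$, and that of tree $1$ is at most $y_1$. Since $e^{-u}\ge e^{-1}\big(2-u+\frac12(1-u)_+^2\big)$,
\[
\E_\Omega[e^{-Y}]\ge\frac1e\Big(1+\frac{\Lambda+\frac12(1-y_1)_+^2}{2m}\Big).
\]
If $y_1\le\frac12$, the numerator is at least $\frac18$. Otherwise we use that $\ln\cosh z$ is convex, increasing for $z\ge0$, and at least $z^2/3$ on $[0,1]$. This gives
\[
\Lambda\ge mD\ln\cosh\frac1{4mD}\ge\frac1{48mD}.
\]
In both cases $G(r)\le1-\frac1e-1/(96e\,m^2D)+\xi$. Now apply~\eqref{eq:params} and $768e<2100$.
\end{proof}

An algorithm will hold a few hidden items by chance. We next modify $G$ so that such items have no effect at all.

\begin{lemma}\label{lm:smooth}
There is $\beta>H$ such that, for every sufficiently small $\kappa>0$, some function $\Gamma:\mathcal D\to[0,1]$ has the following properties. The quantities $\beta,\kappa,\Gamma$ do not depend on $K,R,R_0$.
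\begin{enumerate}
\item[(i)] $f(X)=\Gamma(r(X))$ is monotone and submodular, and $f(\varnothing)=0$.
\item[(ii)] $\Gamma(r)=1$ if $|r|\ge\beta$, and $|\Gamma(r)-G(r)|\le\xi$ if $|r|\le H$.
\item[(iii)] If $h\ge1$ and $r_c\le\kappa$ for all $c$ of level above $h$, then $\Gamma(r)=\Gamma(r^{\le h+H-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi'=\xi/(2\ln(1+H))$ and $\beta=e^{1/\xi'}$. All estimates below are on the compact set $\{r\in\mathcal D:|r|\le\beta+2\}$, with constants independent of $\kappa$.

For $h\ge H$, let $G_h(r)=G(r^{\le h})$. Truncation moves the mass of each class to its deepest ancestor of level at most $h$, counting the class itself. So the derivatives of $G_h$ in the variables $x_c$ obey the same sign conditions as those of $G$.

For $h>H$, let $\Delta_h=G_h-G_{h-1}$. It vanishes whenever the coordinate of level $h$ is zero, and it vanishes identically if no class has that level. Together with Lemma~\ref{lm:hide}, this shows that $\Delta_h$ and $\nabla\Delta_h$ vanish at $r^{\le h-H}$. Taylor's theorem gives
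\begin{equation}\label{eq:taylor}
|\Delta_h(r)|=O(\zeta_h^2),\qquad\|\nabla\Delta_h(r)\|=O(\zeta_h),\qquad\text{where }\zeta_h=\|r-r^{\le h-H}\|_2 .
\end{equation}

Let $\theta$ be the $C^2$ function that vanishes on $[0,\kappa]$ and whose second derivative rises linearly from $0$ at $\kappa$ to $2$ at $2\kappa$, and then stays $2$. It satisfies $\theta(y)\ge(y-2\kappa)_+^2$ and $\theta'(y)\le2y$. Put
\[
\sigma_h(r)=\sum_{\lev(c)>h-H}\theta(r_c).
\]
Then $\zeta_h^2=O(\sigma_h+\kappa^2)$, $\|\nabla\sigma_h\|\le2\zeta_h$, and $\|\nabla^2\sigma_h\|\le2$.

Fix a smooth nondecreasing function that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi(\sigma)$ be its value at $\ln(\sigma/\kappa^2)/\ln(1/\kappa)$, with $\chi(0)=0$. Then $\chi=0$ on $[0,\kappa^2]$ and $\chi=1$ on $[\kappa,\infty)$. Moreover, $|\sigma\chi'|$ and $|\sigma^2\chi''|$ are $O(\mu)$, where $\mu=1/\ln(1/\kappa)$.

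Put $\chi_H=1$ and $\chi_h=\chi(\sigma_h)$ for $h>H$. Define
\[
\widetilde G=G_H+\sum_{h>H}\chi_h\Delta_h=\sum_{h\ge H}(\chi_h-\chi_{h+1})G_h,\qquad
\Gamma=\min\{1,\ \widetilde G+\xi'\ln(1+|r|)\}.
\]
The $\chi_h$ are nonincreasing in $h$ and eventually zero. Hence $\widetilde G$ is a convex combination of the $G_h$ at each point.

For (ii), $\widetilde G\ge0$ gives the first claim. If $\chi_h<1$, then $\sigma_h<\kappa$, and so $\Delta_h=O(\kappa)$ by~\eqref{eq:taylor}. Thus $|\widetilde G-G|=O(\kappa)$, which gives the second claim.

For (i), the derivatives of $\chi_h$ vanish unless $\kappa^2\le\sigma_h\le\kappa$. In that range,
\[
\zeta_h^2=O(\sigma_h),\qquad\|\nabla\chi_h\|=O(\mu/\sqrt{\sigma_h}),\qquad\|\nabla^2\chi_h\|=O(\mu/\sigma_h).
\]
By~\eqref{eq:taylor}, every term of the first or second derivative of $\chi_h\Delta_h$ in which $\chi_h$ is differentiated is $O(\mu)$. The remaining terms of the derivatives of $\widetilde G$ form a convex combination of derivatives of the $G_h$, and so have the right signs. In the variables $x_c$, the logarithmic term has first derivatives at least $\xi'/(\beta+3)$ and second derivatives at most $-\xi'/(\beta+3)^2$. For small $\kappa$, it outweighs the $O(\mu)$ terms.

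So if $|X|<\beta K$, the function $\widetilde G+\xi'\ln(1+|r|)$ is monotone and submodular on the four sets $X$, $X+u$, $X+v$, $X+u+v$. Truncating at $1$ preserves this. If $|X|\ge\beta K$, all four values of $f$ equal $1$. Clearly $\Gamma(0)=0$.

For (iii), $\theta(r_c)=0$ on all levels above $h$. Hence $\chi_{h'}=0$ for $h'\ge h+H$. The other $\chi_{h'}$ and $\Delta_{h'}$, as well as $G_H$ and $|r|$, are unchanged when $r$ is replaced by $r^{\le h+H-1}$.
\end{proof}

\subsection{What an Algorithm Can Learn}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $f$ from Lemma~\ref{lm:smooth}. Choose $\kappa$ so small that changing each coordinate by at most $\kappa$ changes $G$ by at most $\xi$ on $\{r\in\mathcal D:|r|\le H\}$. Let $R\to\infty$ and $K=\lceil\ln^2R\rceil$.

In cases (a) and (b), put $R_0=R$. Then $n=HKR^{D+1}$ and $2\le D+1\le q$, so $n^{1/q}\le\sqrt{HK}\,R$. In case (c) we have $D=1$, and we put $R_0=\lceil6\beta/\kappa\rceil$ and $\gamma=\kappa/(6HR_0)$. In every case, for large $R$, the memory bound $s$ and the parameters satisfy
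\[
s\le\kappa KR/6,\qquad R,R_0\ge6\beta/\kappa .
\]
We use the Chernoff bound for sampling without replacement in the following form. If $W$ is chosen independently of $C_c$ given its parent, and the conditional mean of $|W\cap C_c|$ is at most $\kappa K/6$, then
\begin{equation}\label{eq:chernoff}
\Pr[r_c(W)>\kappa]\le2^{-\kappa K}=n^{-\omega(1)} .
\end{equation}

Fix the random bits of the algorithm. Divide its run into $pH$ \emph{epochs}, one for each reading of a segment, and regard the output as a query in the last epoch. In the \emph{ideal run}, a query $X$ in epoch $h$ is answered by $\Gamma(r(X)^{\le h+H-1})$. Through epoch $\lev(c)-H$, this run depends only on classes of level below $\lev(c)$. Given those classes, a non-top class $C_c$ is still uniform within its parent.

Say that a query $X$ in epoch $h$ \emph{exposes} $c$ if
\[
|X|<\beta K,\qquad h<\lev(c),\qquad r_c(X)>\kappa .
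\]
If the ideal run exposes no class, then by Lemma~\ref{lm:smooth}(ii) and (iii) it coincides with the real run. The number of classes is constant, so we show that each $c$ is exposed in the ideal run with probability $o(1)$.

\emph{Top classes.} Before epoch $\lev(c)$, no item of $c$ has arrived. Such an item cannot be held. In the bit model we assign distinct names uniformly at random, so polynomially many guesses find one of its names with probability $o(1)$.

\emph{Other classes, through epoch $\lev(c)-H$.} In case (a), $C_c$ is at most a $1/R$ fraction of its parent. Apply~\eqref{eq:chernoff} to the at most $pn$ sets held at the arrivals. Every query is a subset of one of them.

In cases (b) and (c), $C_c$ is at most a $\kappa/(6\beta)$ fraction of its parent. Apply~\eqref{eq:chernoff} to each of the polynomially many queries with $|X|<\beta K$.

For an optimal class we are done, since $\lev(c)-H>pH$. Any other class is at most a $1/R$ fraction of its parent. It remains to treat the \emph{window} of epochs strictly between $\lev(c)-H$ and $\lev(c)$. The oracle may now depend on $C_c$, but the segment of $c$ is not read during the window.

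\emph{The window, with stored items.} Every item of the segment held during the window was already held at the end of epoch $\lev(c)-H$. Apply~\eqref{eq:chernoff} to that set of at most $s$ items.

\emph{The window, in the bit model.} Condition on all names and on all classes other than $c$ and its descendants. This fixes the memory state at the start of the window. The descendants have level at least $\lev(c)+H$, so the ideal oracle ignores them during the window.

Let $W$ consist of the items of the segment that occur in a query of the window with conditional probability at least $n^{-2}$. With probability at least $1-1/n$, no other item of the segment occurs in such a query. The set $W$ does not depend on $C_c$. By~\eqref{eq:chernoff}, it suffices to show that $\Pr[|W|>s]=o(1)$.

Now let the names in this segment be random again, keeping the rest of the conditioning. Consider a procedure that receives an $s$-bit state and simulates the window from it $n^3$ times, drawing $C_c$ afresh each time and enforcing the query limit. It accesses the unknown names only by asking whether a string names an item of the segment, and if so, which one. It asks polynomially many such questions.

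For a fixed state, each question reveals a new name with probability $n^{-\omega(1)}$. The procedure therefore finds more than $s$ names with probability at most $(n^{-\omega(1)})^{s+1}$. A union bound over the $2^s$ states leaves probability $o(1)$. From the true state, however, it finds all of $W$ with probability at least $1-ne^{-n}$. Hence $\Pr[|W|>s]=o(1)$.

\emph{The output.} With probability $1-o(1)$, no class is exposed. The output $X$ has $|X|\le HK<\beta K$, so it then satisfies $r_c(X)\le\kappa$ for every class of round above $p$. By Lemmas~\ref{lm:value} and~\ref{lm:smooth} and the choice of $\kappa$,
\[
\E[f(X)]\le1-\frac1e-\frac{\min\{p,q\}}{2100p^2}+3\xi+o(1),\qquad\text{while}\qquad\OPT\ge1-\xi .
\]
This remains true after averaging over the random bits, so it holds for some fixed choice of classes and names. Since $5\xi<(\frac1{2100}-\frac1{3000})/p^2$, the theorem follows.
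\end{proof}

\begin{corollary}\label{cor:main}
Fix integers $p,l\ge1$ and $q\ge2$, and consider FSM instances with $l$ groups and $k\le n^{1/(3q)}$. As $n\to\infty$, the best worst-case loss of a $p$-pass algorithm storing $n^{1/q}$ items is $\Theta(\min\{p,q\}/p^2)$, with absolute constants. The same holds over all matroids of rank $k\le n^{1/(3q)}$.
\end{corollary}

\begin{proof}
Run PB-FSM with parameter $2q$. By Theorem~\ref{thm:complexity}, it stores $O(p\,n^{5/(6q)}\log(np))\le n^{1/q}$ items for large $n$. Theorem~\ref{thm:ratio} bounds its loss, and Theorem~\ref{thm:lb}(a) gives the converse.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined, up to constant factors, how passes and buffer space substitute for one another in fair subset selection from long streams. For fixed $q\ge2$ and $\varepsilon$, and $k\le n^{1/(3q)}$, a buffer of $n^{1/q}$ items makes $\Theta(\min\{1/\varepsilon,\sqrt{q/\varepsilon}\})$ passes necessary and sufficient for a $(1-\frac1e-\varepsilon)$-approximation. The bound is the same for one group and for an arbitrary matroid.

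Our results are theoretical, and we have not optimized the constants or the running time. Three questions remain open. The first is the leading constant of the loss. The second is a lower bound when $p$ and $q$ grow with $n$. The third is whether, for small $k$, unlimited queries help once the buffer is much larger than $\sqrt n$.

\begin{thebibliography}{99}

\bibitem{AKZ19} S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019.

\bibitem{AK18} S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. In \emph{SODA}, 2018.

\bibitem{BMKK14} A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In \emph{KDD}, 2014.

\bibitem{BENW16} R. da Ponte Barbosa, A. Ene, H. L. Nguyen, and J. Ward. A new framework for distributed submodular maximization. In \emph{FOCS}, 2016.

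\bibitem{BFLS26} N. Buchbinder, M. Feldman, S. Liu, and S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.

\bibitem{CCPV11} G. C\u{a}linescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.} 40(6), 2011.

\bibitem{CK15} A. Chakrabarti and S. Kale. Submodular maximization meets streaming: Matchings, matroids, and more. \emph{Math. Program.} 154, 2015.

\bibitem{CVZ10} C. Chekuri, J. Vondr\'ak, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In \emph{FOCS}, 2010.

\bibitem{Cla95} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42(2), 1995.

\bibitem{EMNTT20} M. El Halabi, S. Mitrovi\'c, A. Norouzi-Fard, J. Tardos, and J. Tarnawski. Fairness in streaming submodular maximization: Algorithms and hardness. In \emph{NeurIPS}, 2020.

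\bibitem{FLNSZ22} M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. Streaming submodular maximization under matroid constraints. In \emph{ICALP}, 2022.

\bibitem{FNSZ23} M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. \emph{J. ACM} 70(4), 2023.

\bibitem{FW14} Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.} 43(2), 2014.

\bibitem{FNW78} M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions---II. In \emph{Polyhedral Combinatorics}, 1978.

\bibitem{GKSS26} A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

\bibitem{Gre73} C. Greene. A multiple exchange property for bases. \emph{Proc. Amer. Math. Soc.} 39, 1973.

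\bibitem{HMM26} M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

\bibitem{HKMY20} C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. arXiv:2002.05477, 2020.

\bibitem{HTW20} C.-C. Huang, T. Thiery, and J. Ward. Improved multi-pass streaming algorithms for submodular maximization with matroid constraints. In \emph{APPROX/RANDOM}, 2020.

\bibitem{KVV90} R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.

\bibitem{KMVV15} R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. \emph{ACM Trans. Parallel Comput.} 2(3), 2015.

\bibitem{LLV20} W. Li, P. Liu, and J. Vondr\'ak. A polynomial lower bound on adaptive complexity of submodular maximization. In \emph{STOC}, 2020.

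\bibitem{LV19} P. Liu and J. Vondr\'ak. Submodular optimization in the MapReduce model. In \emph{SOSA}, 2019.

\bibitem{NW78} G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.} 3(3), 1978.

\bibitem{NTMZMS18} A. Norouzi-Fard, J. Tarnawski, S. Mitrovi\'c, A. Zandieh, A. Mousavifar, and O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. In \emph{ICML}, 2018.

\bibitem{Von13} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.} 42(1), 2013.

\bibitem{WFM21} Y. Wang, F. Fabbri, and M. Mathioudakis. Fair and representative subset selection from data streams. In \emph{WWW}, 2021. arXiv:2010.04412.

\end{thebibliography}

\end{document}
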